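# The termatiko distance of Tanner graphs of large girth and of projective geometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $j$-left regular Tanner graph of girth at least 6 is known to have termatiko distance at least $j$. We improve this bound in two ways. For girth at least $4r+2$, we raise it to $1+(j-1)+\cdots+(j-1)^r$ and show that, for $r\ge2$, the extremal sets are exactly those given by generalized polygons. For the incidence matrix of $\mathrm{PG}(2,q)$, where the known bound is $q+1$, we show that the termatiko distance equals $q+2$ for even $q$ and $q+\sqrt q+1$ for every sufficiently large odd square $q$. It is at least $q+cq^{3/5}$ for odd nonsquares and at least $(1+c)q$ for odd primes, with an absolute constant $c>0$. We also disprove two conjectures of Benson et al.

## 1 Introduction

In compressed sensing, a sparse vector $\mathbf x$ is reconstructed from a short vector of measurements $M\mathbf x$. For nonnegative signals and sparse binary matrices, the Interval-Passing Algorithm (IPA) [1] does this by exchanging bounds along the edges of the Tanner graph of $M$. Yakimenka and Rosnes [2] proved that the IPA fails precisely when the support of $\mathbf x$ contains a nonempty *termatiko set*. The least size $t_{\min}$ of such a set therefore determines the sparsity up to which recovery is guaranteed.

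In [2, Theorem 5] and [3, Theorem 3.4], it was shown that $t_{\min}\ge j$ for $j$-left regular graphs of girth at least 6. Benson et al. [3] also showed that this bound is attained, and they began the study of matrices from the projective spaces $\mathrm{PG}(m,q)$, for which it reads $t_{\min}\ge q+1$. They conjectured that $t_{\min}(\mathrm{PG}(m,q))$ does not depend on $m\ge 2$, and that the smallest termatiko sets are stopping sets [3, Conjectures 5.11 and 5.16].

Tree bounds that grow with the girth are known for pseudocodewords [4]. Liu and Xia [5] proved that basis pursuit recovers all signals with fewer than $\sum_{i=0}^r(j-1)^i$ nonzero entries when the girth is at least $4r+2$. We show that the IPA has the same guarantee for nonnegative signals, and we determine when it is tight.

Our main result concerns $\mathrm{PG}(2,q)$, whose girth is only 6. For large odd squares $q$, we prove that the smallest termatiko sets are exactly the Baer subplanes. This extends, for such $q$, Bruen's theorem on blocking sets [6], since every dual nontrivial blocking set is termatiko. The difficulty is that a termatiko set may leave many points uncovered. For square $q$, the stability theorems of Szőnyi and Weiner [7, 8] allow on the order of $q^{3/2}$ uncovered points, whereas counting gives us only $O(q^{7/4})$. For prime $q$, the closest stability result is [9].

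Section 2 fixes notation, and Section 3 proves the girth bound. Section 4 studies sets of lines that cover most of the plane. Section 5 applies this to projective geometries, and Section 6 lists what remains open.

## 2 Preliminaries

The Tanner graph of a binary matrix has a *variable node* for each column, a *check node* for each row, and an edge for each entry 1. It is *$j$-left regular* if all variable nodes have degree $j$. Neighborhoods are denoted by $N(\cdot)$.

**Definition 2.1.** Let $T$ be a nonempty set of variable nodes, and let $U$ be the set of variable nodes $u\notin T$ with $N(u)\subseteq N(T)$. Call $v\in T$ *heavy* if every check in $N(v)$ has at least two neighbors in $T$. The set $T$ is *termatiko* if each $c\in N(T)$ satisfies one of the following.

I. $c$ has a neighbor in $U$.

II. $c$ has no neighbor in $U$, but has two heavy neighbors.

If all its vertices are heavy, $T$ is a *stopping set*. Stopping sets are termatiko, and a termatiko set with $U=\emptyset$ is a stopping set.

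For $\mathrm{PG}(m,q)$, the variable nodes are the lines and the check nodes are the points. Given a set of lines, $\mu(x)$ is the number of them through the point $x$. We call $x$ a *hole* if $\mu(x)=0$, and *covered* otherwise. We identify a Baer subplane with its set of $q+\sqrt q+1$ lines.

**Example 2.2.** A set of lines of $\mathrm{PG}(2,q)$ that has no holes and contains no full pencil satisfies Condition I at every point. Baer subplanes are examples, as are dual projective triangles, which have $3(q+1)/2$ lines for odd $q$ [10]. Bruen [6] proved that, for square $q$, such a set has at least $q+\sqrt q+1$ lines, with equality only for Baer subplanes.

For a real function $w$ on the points of $\mathrm{PG}(2,q)$, put $w(\ell)=\sum_{x\in\ell}w(x)$. Its mean over all lines is $\bar w=\frac{q+1}{q^2+q+1}\sum_xw(x)$. Since $\sum_\ell w(\ell)^2=(\sum_x w(x))^2+q\sum_xw(x)^2$, we have
$$\sum_\ell (w(\ell)-\bar w)^2\le q\sum_x w(x)^2.\tag{1}$$

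Let $K$ be the algebraic closure of $\mathbb F_q$, and let $p$ be its characteristic. Forms are homogeneous polynomials over $K$ in $X=(X_1,X_2,X_3)$. The points and lines of $\mathrm{PG}(2,q)$ are called *rational*, and a rational line is identified with a coefficient vector in $\mathbb F_q^3$. Powers of vectors are taken coordinatewise, and $\Phi=X\times X^q$. A vector of forms is *primitive* if its coordinates have no common factor. We use the following standard facts.

- A vector of forms parallel to a primitive vector is a polynomial multiple of it.
- The coordinates of $\Phi$ generate the homogeneous ideal of the rational points [11].
- Any $\delta$ points are zeros of a nonzero form of degree at most $\sqrt{2\delta}$.
- The multiplicities $m(x)$ of a reduced plane curve of degree $s$ satisfy
$$\sum_x m(x)(m(x)-1)\le s(s-1).\tag{2}$$

The constants implied by $O(\cdot)$ and $\gg$ are absolute unless stated otherwise.

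## 3 Termatiko sets and girth

Put $n(j,r)=\sum_{i=0}^r(j-1)^i$. For $r\ge 2$, the $j$-regular bipartite graphs with $2n(j,r)$ vertices and girth at least $2r+2$ are the incidence graphs of generalized $(r+1)$-gons of order $(j-1,j-1)$ [12]. As in [5], we count alternate levels of a tree. The additional observation is that heavy vertices can take the place of vertices of $U$.

**Theorem 3.1.** *Let $j\ge2$ and $r\ge1$, and let $T$ be a termatiko set in a $j$-left regular Tanner graph of girth at least $4r+2$. Then $|T|\ge n(j,r)$.*

*For $r\ge2$, equality holds if and only if the subgraph induced on $T\cup U\cup N(T)$ arises by subdividing every edge of the incidence graph of a generalized $(r+1)$-gon of order $(j-1,j-1)$ with point set $T$ and line set $U$.*

*Proof.* Let $T^*$ consist of $U$ and the heavy vertices. If $v\in T$, every check in $N(v)$ has a neighbor in $T^*\setminus\{v\}$. If $v\in T^*$, every check in $N(v)$ has a neighbor in $T\setminus\{v\}$.

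Put $V_i=T$ if $r-i$ is even, and $V_i=T^*$ otherwise. Choose a root in $V_0$ and grow a tree as follows. For a vertex $v$ at level $i<r$, take each check of $v$ other than the one leading to its parent, and choose a neighbor of that check in $V_{i+1}\setminus\{v\}$ as a child.

By the girth condition, distinct non-backtracking walks of length at most $2r$ from the root have distinct ends. Level $i\ge1$ therefore has $(j-1)^i+(j-1)^{i-1}$ vertices, and levels $r,r-2,\dots$ together contain $n(j,r)$ distinct vertices of $T$.

Suppose that $r\geq 2$ and $|T|=n(j,r)$. For every such tree, each non-backtracking walk of length at most $2r$ from the root to $T$ must then follow the tree and end at one of the levels $r,r-2,\dots$.

Any vertex of $T^*$ can be placed at level 0 if $r$ is odd, and at level 1 if $r$ is even. Hence there are no heavy vertices, and each $c\in N(T)$ has neighbors $v\in T$ and $u\in U$. Rooting the tree at $v$ for even $r$, and at $u$ for odd $r$, shows that $c$ has only one neighbor in $T$.

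Now place $v$ at level 0 for even $r$. For odd $r$, place it at level 1, reached through a check other than $c$. A second neighbor of $c$ in $U$ would give a walk to $T$ that leaves the tree, of length 4 or 6 respectively. This is impossible, so $c$ has only one neighbor in $U$.

Suppressing the checks leaves a $j$-regular bipartite graph with $2n(j,r)$ vertices. Its girth is even and at least $2r+1$, as required. The converse holds because the generalized polygon has $n(j,r)$ points. □

**Corollary 3.2.** *If $j-1$ is a prime power and $g\in\{10,12,14,16,22,24\}$, then the least termatiko distance of a $j$-left regular Tanner graph of girth at least $g$ is $n(j,\lfloor (g-2)/4\rfloor)$. If $j\ge3$ and $r\notin\{1,2,3,5\}$, the inequality in Theorem 3.1 is strict.*

*Proof.* The required polygons exist for $r=2,3,5$. Their subdivided incidence graphs have girth $4r+4$, and the point set satisfies Condition I at every check. By the Feit–Higman theorem, there are no such polygons for $j\ge3$ and other $r\ge2$ [12]. □

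## 4 Line sets with few holes

Throughout this section, $S$ is a set of $q+k$ lines of $\mathrm{PG}(2,q)$, where $k$ may be negative. Let $Z$ be its set of holes, and let $C$ be a nonzero form of least degree $s$ vanishing on $Z$. We assume that
$$s+|k|\le q/200\qquad\text{and}\qquad \mu(x)<q/2\ \text{ for all }x.\tag{3}$$
By minimality, $C$ is squarefree and each of its components contains a hole.

We multiply the product of the lines by $C$, a device used for the Hermitian curve in [13]. For small minimal blocking sets, the exponent $E$ below comes from Szőnyi's theorem [14]. The determinantal representation, the associated derivative identities and the subfield property are due to Sziklai [15, 16]. We prove the versions we need because $C$ may have nonlinear components. The first proof also uses the classical inflection argument for invariant lines of a vector field [17].

**Lemma 4.1.** *There are a set $S'\subseteq S$, a power $E>1$ of $p$, and a primitive vector $B$ of degree $d\ge1$, whose partial derivatives are not all zero, with the following properties. Put $A=B^E$, $D=Ed$ and $\omega=A\times X$. Then $\omega$ is primitive, and*
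$$F:=X^q\cdot\omega=C\prod_{L\in S'}(L\cdot X).$$
*Moreover, $D<s+k$, $|S'|=q+1+D-s$, and $L\cdot A$ vanishes on $L$ for all $L\in S'$.*

*Proof.* The squarefree form $C\prod_{L\in S}(L\cdot X)$ vanishes at all rational points, so it equals $A_0\cdot\Phi=X^q\cdot(A_0\times X)$ for some $A_0$. Divide $A_0\times X$ by the greatest common divisor of its coordinates. This gives a primitive $\omega$ of degree $D+1\le s+k$ with $X\cdot\omega=0$.

The form $F=X^q\cdot\omega$ still vanishes at all rational points. By minimality, no factor of $C$ has been removed, so $F$ has the stated shape and $|S'|=q+1+D-s$.

Since $X\cdot\omega=0$, we can write $\omega=A\times X$ with $\deg A=D$. At a general point of $L\in S'$, the nonzero vector $\omega$ is orthogonal to $X$ and $X^q$, so it is parallel to $L$. Thus $L\cdot A=0$ on $L$, for any such choice of $A$.

Consider the quadratic form $Q(V)=\sum_{i,j}(\partial_j\omega_i)V_iV_j$. Euler's identity and the derivatives of $X\cdot\omega=0$ give
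$$Q(V+\lambda X)=Q(V)+\lambda D\,(\omega\cdot V).\tag{4}$$
For $X$ and $V$ on a line $L\in S'$ we have $\omega(X)\cdot V=0$, and differentiating along $V$ gives $Q(V)=0$. Hence $Q(A)$ vanishes on all lines of $S'$. Its degree is $3D<|S'|$, so $Q(A)=0$.

By (4), $Q$ vanishes on the span of $X$ and $A$, so $\omega\cdot V$ divides $Q$ over $K(X)$. By Gauss's lemma it divides $Q$ in $K[X,V]$. But $Q$ has degree only $D$ in $X$. Therefore $Q=0$, and (4) shows that $p\mid D$.

We now have $\partial_i\omega_i=0$ and $\partial_j\omega_i=-\partial_i\omega_j$. Since $\omega_j=-\sum_iX_i\partial_j\omega_i$, we may choose $A=(\partial_2\omega_3,\partial_3\omega_1,\partial_1\omega_2)$. These relations give $\partial_jA_i=0$ for $j\ne i$, and Euler's identity then gives $\partial_iA_i=0$. So the coordinates of $A$ are $p$th powers.

If $D=0$, all lines of $S'$ pass through the point $A$, contrary to (3). Thus $D>0$, and we write $A=B^E$ with $E$ the largest possible power of $p$. □

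Put $H=X^{q/E}\times B$. Then $F=X\cdot H^E$ and $\nabla F=H^E$. Since $F$ is squarefree, $H$ is primitive. The vectors $\Gamma_i=B\times\partial_iB$ have degree $2d-1$. They are not all zero, because $\Gamma_i=0$ forces $\partial_iB=0$ by primitivity of $B$.

**Lemma 4.2.** *There is a nonzero form $b$ of degree at most $3d-3$ such that*
$$(H\cdot\partial_1B,\ H\cdot\partial_2B,\ H\cdot\partial_3B)=b\,\omega.\tag{5}$$
*Furthermore,*
$$q/E-d+1\le D\le q/E+2d-2.\tag{6}$$

*Proof.* Let $B'=\sum_iA_i\partial_iB$. On $L\in S'$, both $X^{q/E}$ and $B$ are orthogonal to $L^{q/E}$. So is $B'$, as we see by differentiating along $A$. Thus $H\cdot B'$ vanishes on all lines of $S'$. Its degree $q/E+2d-1+D$ is less than $|S'|$, so $H\cdot B'=0$.

Also $H\cdot B=0$. The left side of (5) is therefore orthogonal to $A$ and $X$, which gives the form $b$. Likewise, $B\times B'=aH$ for some form $a$.

If $b=0$, each $\Gamma_i$ is a polynomial multiple of $H$, although $2d-1<q/E+d$. If $a=0$, then $\sum_i A_i\Gamma_i=\sum_i X_i\Gamma_i=0$. Each row of the matrix with columns $\Gamma_i$ is then a polynomial multiple of $\omega$, although $2d-1<D+1$. In either case all $\Gamma_i$ would vanish.

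Hence $a$ and $b$ are nonzero. Their degrees $D+d-1-q/E$ and $q/E+2d-2-D$ are nonnegative and have sum $3d-3$. □

From (3) and (6) we obtain
$$D>\frac q{E+1},\qquad E\ge200,\qquad d<\frac q{E(E-2)}.\tag{7}$$

**Lemma 4.3.** *$\mathbb F_E$ is a proper subfield of $\mathbb F_q$.*

*Proof.* Let $H$ have order $e=e(x)$ at a rational point $x$, say in the chart $X_3=1$. Since $X^{q/E}\cdot H=0$, this order is attained by $H_1$ or $H_2$, and
$$F=(X_1-X_1^q)H_1^E+(X_2-X_2^q)H_2^E.$$
In affine coordinates $y,z$ centered at $x$, the lowest part of $F$ is $yh_1^E+zh_2^E\neq0$, where $h_1,h_2$ are forms of degree $e$. So the number $\mu'(x)$ of lines of $S'$ through $x$ is at most $eE+1$. Also $B=B_3X^{q/E}+(H_2,-H_1,0)$, which shows that $\Gamma_1$, $\Gamma_2$ and $\Gamma_3=-X_1\Gamma_1-X_2\Gamma_2$ have order at least $e-1$ at $x$.

Choose $L\in S'$ on which some $\Gamma_i$ does not vanish identically. We have $\sum_{x\in L}(\mu'(x)-1)=q+D-s$. Points with $e\ge2$ contribute at most $2E(2d-1)<4D$. Those with $e=1$ therefore contribute more than $q-3D-s>(q+D)/2$. There are at most $\deg H=(q+D)/E$ of them, so one has $\mu'(x)-1>E/2$.

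At this point, the lowest part of $F$ lies in the span of $y^{E+1},y^Ez,yz^E,z^{E+1}$. This span is preserved by linear substitutions. Make an $\mathbb F_q$-linear substitution taking three of the $\mu'(x)$ lines to $y=0$, $z=0$ and $y=z$. The lowest part becomes a multiple of $yz^E-y^Ez$. The finite slopes of the lines are then more than $E/2$ elements of the field $\mathbb F_E\cap\mathbb F_q$, so this field is $\mathbb F_E$. Finally, $E\le D<q$. □

Let $C_i$ be the irreducible components of $C$, with degrees $s_i$ and multiplicities $m_i(x)$, and put $m=\sum_i m_i$. On $C_i$, the vectors $\Phi$, $\omega$ and $H^E$ are nonzero and orthogonal to $X$ and $X^q$. So they define the same map $\gamma$ from the nonsingular model of $C_i$ to the dual plane. Let $\kappa_i$ be the degree of the pullback of a general line under $\gamma$, and put $\kappa=\sum_i\kappa_i$.

For a branch $\beta$ and a vector $G$, let $v_\beta(G)$ be the least order at $\beta$ of a coordinate of $G$, computed in a chart containing the center of $\beta$. Summing over the branches of $C_i$,
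$$\sum_\beta v_\beta(G)=s_i\deg G-\kappa_i\qquad\text{for }G=\Phi,\ \omega,\ H^E.\tag{8}$$
The number $v_\beta(\Phi)$ is the multiplicity of $\beta$ if its center is rational, and is zero otherwise. This gives a form of the Hefez–Voloch count [18]:
$$\sum_{x\text{ rational}}m_i(x)=(q+1)s_i-\kappa_i.\tag{9}$$

**Lemma 4.4.** *Let $Y$ be the set of covered rational points of $C$. Then $\sum_{x\in Y}m(x)\le(s+k)s$ and $|Z|\ge qs/2$. If $C_i$ does not divide $b$, then $\kappa_i\le2(d-1)s_i$. If $\kappa_i=0$, then $C_i$ is a rational line.*

*Proof.* A rational point of $C$ on a line of $S'$ is singular on $F$, so $\omega=-H^E=0$ there. By (8), such points have total multiplicity at most $(D+1)s-\kappa$ on $C$. Each of the $s+k-D-1$ other lines of $S$ contributes at most $s$. Hence $\sum_{x\in Y}m(x)\le(s+k)s-\kappa$. By (9) and (2),
$$|Z|\ge(q+1-s-k)s-s^2\ge qs/2.$$

If $C_i\nmid b$, then (5) gives $v_\beta(b)+v_\beta(\omega)\ge v_\beta(H)$ at every branch of $C_i$. Summing with (8) yields $(1-1/E)\kappa_i\le(d-1)s_i$.

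If $\kappa_i=0$, then $\gamma$ is constant. Since $\gamma\cdot X=\gamma\cdot X^q=0$ on $C_i$, this component is a line fixed by the Frobenius map. □

**Proposition 4.5.** *Under assumption (3), there is a proper subfield $\mathbb F_E$ of $\mathbb F_q$ such that the following hold.*

*(a) $s+k>q/(E+1)$ and $|Z|\ge qs/2$.*

*(b) If $s>k$, then $O(q+q^2/E^4)$ lines of $\mathrm{PG}(2,q)$ miss $Z$.*

*(c) If $E^2=q$, there is a Baer subplane $\mathcal B$ such that the components of $C$ are the lines of $\mathcal B\setminus S$.*

*Proof.* Part (a) follows from (7) and Lemmas 4.1 and 4.4.

For (c), inequality (6) gives $(E-2)(d-1)\le0$. So $d=1$, the form $b$ is constant, and all $C_i$ are rational lines. Thus $F$ is a product of $q+E+1$ distinct rational lines covering the plane. Fewer than $q/2+s$ of them are concurrent, so Bruen's theorem applies.

For (b), note that $D<2s$, so $d<s/100$. Let $\ell$ be a rational line missing $Z$. It is not a component of $C$. Define $\tau_i(\ell)=\sum_\beta v_\beta(\gamma\times\ell)$, where $\beta$ runs over the branches of $C_i$ and $\gamma$ is scaled so that $v_\beta(\gamma)=0$. Only branches centered on $\ell$ contribute. For these, the identity
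$$\Phi\times\ell=(\ell\cdot X)\big(X^q-(\ell\cdot X)^{q-1}X\big)$$
gives $v_\beta(\ell\cdot X)=v_\beta(\Phi)+v_\beta(\gamma\times\ell)$. By Bézout's theorem,
$$s_i=\sum_{x\in\ell\cap Y}m_i(x)+\tau_i(\ell).$$

Let $I$ index the components with $\kappa_i>0$ that do not divide $b$, and put $\tau=\sum_{i\in I}\tau_i$. Components with $\kappa_i=0$ have $\tau_i(\ell)=0$, and those dividing $b$ have total degree less than $s/4$. Therefore
$$\sum_{x\in\ell\cap Y}m(x)\ge s/2\qquad\text{or}\qquad\tau(\ell)\ge s/4.$$

*Lines of the first kind.* Let $w=m$ on $Y$ and $w=0$ elsewhere. Lemma 4.4 and (2) give $\sum w\le2s^2$ and $\sum w^2\le3s^2$. Thus $\bar w\le s/4$, and (1) shows that there are at most $48q$ such lines.

*Lines of the second kind.* Let $i\in I$. Since $\gamma$ is nonconstant, $\gamma\times\gamma^q\ne0$ on $C_i$. Both $\gamma$ and $\gamma^q$ are orthogonal to $X^q$, so $X^q$ is parallel to $\gamma\times\gamma^q$. It follows that the image curves $\gamma(C_i)$, $i\in I$, are distinct, and that $\gamma$ is purely inseparable onto its image, of some degree $\nu_i\ge1$. The image has degree $\kappa_i/\nu_i$ and multiplicity $\tau_i(\ell)/\nu_i$ at $\ell$.

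By (9), (2) and Lemma 4.4, $C_i$ has at least $qs_i/2>s_i^2$ smooth rational points. It therefore equals its Frobenius conjugate, and $\gamma$ takes rational values at these points. At each of them $\gamma\times\gamma^q$ vanishes, to an order divisible by $\nu_i$. The total order of vanishing is at most $(q+1)\kappa_i$. So $\nu_iqs_i/2\le2(q+1)ds_i$, and $\nu_i\le6d<s/8$.

Apply (2) to each image curve and Bézout's theorem to each pair of them. This gives
$$\sum_\ell\Big(\tau(\ell)^2-\sum_{i\in I}\nu_i\tau_i(\ell)\Big)\le\Big(\sum_{i\in I}\kappa_i\Big)^2\le4d^2s^2.$$
Every summand on the left is nonnegative, and a line of the second kind contributes at least $s^2/32$. There are thus at most $128d^2$ such lines, and (7) completes the proof. □

## 5 Measurement matrices from projective geometries

We first bound the number of holes of a termatiko set in terms of $|U|$. Proposition 4.5(b) will supply the opposing bound on $|U|$.

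**Lemma 5.1.** *Let $T$ be a termatiko set of $q+k$ lines in $\mathrm{PG}(2,q)$ with $\delta$ holes. Then $\mu(x)\le k$ for all $x$, and $k\ge2$. If $U\ne\emptyset$ and $k\le q$, then*
$$\delta\le k(|U|+4q)\qquad\text{and}\qquad\delta=O\big(\sqrt{kq^3}\big).$$

*Proof.* On a line of $U$ we have $\sum(\mu(x)-1)=k-1$, and on a heavy line $\sum(\mu(x)-2)=k-2$. All terms are nonnegative, and every covered point is on a line of one of these types. So $\mu\le k$. In particular $k\ge1$, and since two lines of $T$ meet, $k\ge2$.

Now let $U\ne\emptyset$ and $k\le q$. Counting incidences gives
$$\sum_{x\text{ covered}}(\mu(x)-1)=k(q+1)-1+\delta\ge\delta.$$
Each line of $U$ contributes $k-1$ to this sum, and each heavy line contributes $|T|-1<2q$. Heavy lines meet a fixed line of $U$ at points with $\mu\ge2$, so there are at most $2(k-1)$ of them. This proves the first bound.

Applying (1) to the indicator function of the holes gives $|U|\delta\le q(q+1)^2$. Hence $\delta^2\le kq(q+1)^2+4kq\delta$, which proves the second. □

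Next we show that a Baer subplane cannot be slightly modified into another termatiko set of the same or smaller size.

**Lemma 5.2.** *Fix $\lambda>0$, and let $q=E^2$ be sufficiently large in terms of $\lambda$. Let $T$ be a termatiko set in $\mathrm{PG}(2,q)$ with $|T|\le q+E+1$, and let $\mathcal B$ be a Baer subplane. If $R=\mathcal B\setminus T$ has at most $\lambda E$ lines and each contains a hole of $T$, then $T=\mathcal B$.*

*Proof.* Implied constants may depend on $\lambda$. Call the points of the subplane *Baer points*. Each other point is on exactly one line of $\mathcal B$, and each line outside $\mathcal B$ has exactly one Baer point. Put $s=|R|$ and $\sigma=|T\setminus\mathcal B|\le s$, and suppose that $s\ge1$.

We have $U\cap\mathcal B=\emptyset$. No line of $\mathcal B$ is heavy, because $\sigma<q-E$. At most $s$ Baer points are holes, and at most $\sigma$ lie on lines of $T\setminus\mathcal B$. Every remaining Baer point satisfies Condition I. Choose one line of $U$ through each, obtaining a set $U_1$ of $u=q+O(E)$ lines *with distinct Baer points*.

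Each $L\in R$ has at most $\sigma$ covered non-Baer points, and at least $u-E-1$ lines of $U_1$ meet $L$ in these points. In particular, $\sigma\ge1$.

Suppose that $s=1$, so that $R=\{L\}$ and $T\setminus\mathcal B=\{L_1\}$. Then $L\cap L_1$ is not a Baer point. Let $x$ be the Baer point of $L_1$. A line through $x$ that meets $L$ in a covered point is either $L_1$ or a line of $\mathcal B$. So $x$ fails Condition I. It also fails Condition II, since at most one line is heavy.

Thus $s\ge2$. Intersecting with two lines of $R$ gives $u\le\sigma^2+2(E+1)$, so in fact $s\ge4$.

We now check that Proposition 4.5 applies to $U_1$. A point on at least $q/2$ lines of $U_1$ would be a non-Baer point, so it would lie off some $L\in R$. This is impossible, because $L$ has only $O(E)$ covered points.

Let $\mu_1(x)$ count the lines of $U_1$ through $x$, and let $Y_0$ be the set of non-Baer points on lines of $R$ that are covered by $T$. Then $|Y_0|\le s^2$ and
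$$s(u-E-1)\le\sum_{x\in Y_0}\mu_1(x)\le su.$$
By the Cauchy–Schwarz inequality, $\sum_{x\in Y_0}\mu_1(x)^2\ge(u-E-1)^2$. Counting pairs of lines gives
$$\sum_{x\notin Y_0}\mu_1(x)(\mu_1(x)-1)\le u^2-(u-E-1)^2+su=O(Eq).$$
Hence $\sum_x\max(\mu_1(x)-1,0)=O(Eq)$. So $U_1$ covers $u(q+1)-O(Eq)$ points and has $O(Eq)$ holes.

These holes lie on a curve of least degree $s'=O(q^{3/4})$, so (3) holds for $U_1$. Proposition 4.5(a) gives $s'=O(E)$, and then shows that the associated subfield has order $\gg\sqrt q$. For large $q$ this order is $E$. By part (c), all but $O(E)$ lines of some Baer subplane $\mathcal B'\ne\mathcal B$ belong to $U_1$. A line outside $\mathcal B'$ meets them in $q-O(E)$ distinct points, all covered by $T$. Therefore $R\subseteq\mathcal B'$.

Let $\iota,\iota'$ be the Baer involutions of $\mathcal B,\mathcal B'$. Then $\psi=\iota\iota'$ is a nonidentity projectivity fixing every line of $R$. Since $s\ge4$, three of these lines are concurrent. So $\psi$ fixes every line of their pencil, and is a central collineation.

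For $\ell\in U_1\cap\mathcal B'$, the Baer point of $\ell$ is $\ell\cap\iota(\ell)=\ell\cap\psi(\ell)$, which lies on the axis of $\psi$. This gives $q-O(E)$ collinear Baer points, a contradiction. Hence $s=\sigma=0$. □

The next theorem holds in every characteristic.

**Theorem 5.3.** *There is an absolute constant $c>0$ such that every termatiko set $T$ in $\mathrm{PG}(2,q)$ with $U\neq\emptyset$ satisfies the following.*

*(a) If $q$ is prime, then $|T|\ge(1+c)q$.*

*(b) If $q$ is not a square, then $|T|\ge q+cq^{3/5}$.*

*(c) If $q$ is a sufficiently large square, then $|T|\ge q+\sqrt q+1$, with equality only for Baer subplanes.*

*Proof.* Write $|T|=q+k$. We may assume $k\le\varepsilon q$ for a small absolute constant $\varepsilon>0$. By Lemma 5.1, $\mu\le k$, and the holes lie on a curve of least degree $s=O(\varepsilon^{1/4}q)$. So Proposition 4.5 applies and gives a proper subfield $\mathbb F_E$. This is impossible for prime $q$, which proves (a).

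If $s\le k$, then $k>q/(2E+2)$. If $s>k$, then $s>q/(2E+2)$. In the latter case, since the lines of $U$ contain no holes, Lemma 5.1 and Proposition 4.5 give
$$qs=O\big(k(q+q^2/E^4)\big)\qquad\text{and}\qquad qs=O\big(\sqrt{kq^3}\big).\tag{10}$$
In both cases,
$$k\gg\min(q/E,\,E^3)\qquad\text{and}\qquad k\gg q/E^2.$$
Write $q=E^h$. The first bound gives $k\gg q^{2/3}$ for $h=3,4$, and the second gives $k\gg q^{3/5}$ for $h\ge5$. This proves (b).

For (c), suppose that $k\le\sqrt q+1$. For large $q$ we must have $h=2$. Either $s\le k$ or (10) holds, so $s=O(k)=O(E)$. By Proposition 4.5(c) and Lemma 5.2, $T$ is a Baer subplane. □

It remains to exclude small stopping sets for odd $q$. The bound $q+\frac14\sqrt{2q}+2$ of Blokhuis, Seress and Wilbrink [19] is below the size of a Baer subplane, so we need an auxiliary estimate, and a crude one suffices. The sign relation in its proof is a version of Segre's lemma of tangents, and the form $G$ is an analogue of his envelope of an arc [10].

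**Lemma 5.4.** *For odd $q$, every stopping set in $\mathrm{PG}(2,q)$ has more than $q+q/54$ lines.*

*Proof.* Let the set have $n=q+2+t$ lines, with product $P$. We may assume $t\le q$.

On a line $L$ of the set, $\Phi=\varphi_LL$, where $\varphi_L$ has degree $q+1$ and simple zeros at the rational points. The form $\varphi_L$ divides the product of the other lines. So on $L$ we have $\nabla P=f_L\Phi$, where $f_L$ has degree $t$, vanishes to order $\mu(x)-2$ at each rational point $x$, and has no other zeros. In particular, $\sum_x\mu(x)(\mu(x)-2)=tn$.

If $x=L\cap L'$ has $\mu(x)=2$, then $f_L(x)=-f_{L'}(x)\ne0$. Indeed, take rational affine coordinates with $P=X_1X_2P_0$ and $x$ the origin. The first two coordinates of $\Phi$ are $X_2-X_2^q$ and $X_1^q-X_1$, so the two values are $\pm P_0(x)$.

The squares $f_L^2$ thus agree at double points. At a point with $\mu\ge3$, each vanishes to order $2\mu-4\ge\mu-1$, so it is locally the restriction of a multiple of the product of the other $\mu-1$ lines. Hence the squares define a section of $\mathcal O(2t)$ on the curve $P=0$. Since $H^1(\mathbb P^2,\mathcal O(2t-n))=0$, this section comes from a form $G$ of degree $2t$. Write $G=G_0^2G_1$, with $G_1$ squarefree of degree $2e$.

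If $e=0$, we may assume that $f_L=\pm G_0$ on each line. Lines meeting at a double point have opposite signs, and each line has at least $q+1-t$ double points. So $n\ge2(q+1-t)$, and $t\ge q/3$.

Let $e>0$. On each line of the set, $G_1$ is a square dividing $f_L^2$. A zero $x$ of $G_1$ on such a line therefore has $\mu(x)\ge3$. All lines of the set through $x$ meet $G_1$ there at least twice, so $G_1$ has multiplicity $m(x)\ge2$. Summing over these points, we have $\sum m(x)^2\le8e^2$ by (2), and $\sum\mu(x)^2\le3tn$.

At most $m(x)$ of the lines through $x$ are tangent to $G_1$, each with intersection number less than $2\mu(x)$. The others have intersection number $m(x)$. By Bézout's theorem and the Cauchy–Schwarz inequality,
$$2en\le3\sum\mu(x)m(x)\le3\sqrt{24tne^2}.$$
Hence $t\ge n/54$. □

**Theorem 5.5.** *There is an absolute constant $c>0$ such that the following hold.*

*(a) If $q$ is a sufficiently large odd square, then $t_{\min}(\mathrm{PG}(2,q))=q+\sqrt q+1$, and the termatiko sets of this size are exactly the Baer subplanes.*

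*(b) If $q$ is odd and not a square, then $t_{\min}(\mathrm{PG}(2,q))\ge q+cq^{3/5}$.*

*(c) If $q$ is an odd prime, then $(1+c)q\le t_{\min}(\mathrm{PG}(2,q))\le3(q+1)/2$.*

*(d) If $q$ is even, then $t_{\min}(\mathrm{PG}(2,q))=q+2$.*

*(e) If $m\ge3$, then $t_{\min}(\mathrm{PG}(m,q))=q+1$ for every $q$.*

*Proof.* The lower bounds in (a)–(c) and the characterization in (a) follow from Theorem 5.3 when $U\ne\emptyset$, and from Lemma 5.4 when $U=\emptyset$. Example 2.2 gives the upper bounds.

For (d), Lemma 5.1 gives the lower bound, and a dual hyperoval is a stopping set of size $q+2$.

For (e), Theorem 3.1 with $r=1$ gives the lower bound. Let $T$ be a regulus of a hyperbolic quadric in a three-dimensional subspace. The opposite regulus lies in $U$ and covers $N(T)$, so $T$ is a termatiko set of size $q+1$. □

**Corollary 5.6.** *Conjectures 5.11 and 5.16 of [3] fail for every $q$ and every $m\ge3$. Conjecture 5.16 also fails for $m=2$ when $q$ is a sufficiently large odd square.*

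*Proof.* By Lemma 5.1, $t_{\min}(\mathrm{PG}(2,q))\ge q+2$, which exceeds the value in Theorem 5.5(e). Neither a regulus nor a Baer subplane is a stopping set. □

## 6 Conclusion

We replaced the bound $t_{\min}\ge j$ by one that, for $j\ge3$, grows exponentially with the girth, and we identified its extremal configurations for girth at least 10. We also determined $t_{\min}(\mathrm{PG}(m,q))$ for $m\ge3$, for planes of even order, and for planes of sufficiently large odd square order.

We have not computed the threshold on $q$ in Theorem 5.5(a), and the exact value for odd nonsquare $q$ remains open. In particular, we do not know whether $t_{\min}(\mathrm{PG}(2,p))=3(p+1)/2$ for all odd primes $p$.
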